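\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Stability of Randomly Initialized Quantum Neural Networks:\\ $K$ Gates Count as $N+K/2^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known stability bounds for a quantum neural network (QNN) trained by stochastic gradient descent grow exponentially in $K\tau$, where $K$ is the number of trainable gates and $\tau$ is the sum of the step sizes. We ask whether $K$ is the right quantity for a hardware-efficient circuit on $N$ qubits with random initial angles. We prove that, with high probability over the initial point, $K$ can be replaced by $O(K/2^N)+\widetilde O(N)$, simultaneously for all datasets, input states, observables and step sizes. Both terms are necessary. In particular, a circuit of any polynomial depth obeys the stability bound of a single layer, up to logarithms in the gate count. For over-parameterized circuits and $m$ examples, we show that stability can first break down at $\tau=\Theta(2^N\log m/K)$. We also compute the learning curve for the linear loss, which approaches the Helstrom risk on the same time scale $2^N/K$. The main tool is a restricted isometry property of the generators of the circuit, which we prove by online learning of quantum states.
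\end{abstract}

\section{Introduction}
A quantum neural network (QNN) is a parameterized quantum circuit whose angles are fitted to data, usually by stochastic gradient descent (SGD). Generalization bounds that count parameters say nothing once the number $K$ of trainable gates exceeds the sample size $m$. To reach this regime, Yang, Xie and Xu \cite{yxx} and Zhu et al.\ \cite{zhu} turned to algorithmic stability. For $T$ steps of size $\eta$, the bound of \cite{yxx} has order $(1+\eta\kappa)^T/m$ with $\kappa=\Theta(K)$. Both papers therefore recommend $\eta=O(1/K)$.

The factor $K$ comes from a triangle inequality, which allows all gates to push the state in the same direction. The experiments of \cite{yxx}, however, use a hardware-efficient ansatz, and such circuits scramble. This raises a question: \emph{how many gates of a randomly initialized hardware-efficient QNN can cooperate to destabilize training?} Averaging over the initial point does not answer it. Uniform stability lets an adversary choose the input states after seeing the circuit, and SGD then moves the angles in directions correlated with both.

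We answer the question up to logarithmic factors at every depth, and up to constants for over-parameterized circuits.
\begin{itemize}
\item We prove a restricted isometry property for the generators of a randomly initialized circuit. It holds for all states at once and degrades in a controlled way with the distance from the initial point (Theorem~\ref{thm:iso}).
\item We deduce stability and generalization bounds in which $K$ is replaced by $O(K/2^N)+\widetilde O(N)$ (Theorem~\ref{thm:stab}). For polynomial depth, this divides the exponent by the depth, up to logarithms. For over-parameterized circuits, it divides the exponent by $\Theta(2^N)$.
\item We show that neither term can be removed, and that the remaining exponential growth really occurs (Theorem~\ref{thm:lower}).
\item We show that learning takes place while the new bound is still small. For the linear loss, the population risk follows an explicit curve towards the risk of the optimal measurement (Theorem~\ref{thm:curve}).
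\end{itemize}

\section{Related Work}
\textbf{Generalization and stability of QNNs.} Covering arguments give a gap of order $\widetilde O(\sqrt{K/m})$ \cite{du,caro}. Recent PAC-Bayesian bounds depend on the norms and sparsity of the trained layers \cite{pac}. Uniform stability is due to Bousquet and Elisseeff \cite{be}, and its analysis for SGD to Hardt, Recht and Singer \cite{hrs}. The closest works to ours are \cite{yxx,zhu}, which carry that analysis over to QNNs. Wang and Wu \cite{ww} report that the bound of \cite{yxx} is vacuous in their experiments. We keep the recursion of \cite{hrs,yxx}. The new part is the estimate of the constants that enter it.

\textbf{Random circuits.} For a fixed input, the gradients of a deep random circuit are exponentially small \cite{mcclean}, and their decay with depth is quantified in \cite{napp}. You et al.\ \cite{you1,you2} identified the training dynamics as $K\to\infty$ when independent Haar-random unitaries separate the trainable gates. The differential equation behind Theorem~\ref{thm:curve} is the linear-loss form of theirs. We treat a fully trainable local circuit at every depth, and our stability bound allows inputs that depend on the circuit. The idea that chaos protects a computation from static perturbations is due to Prosen and \v{Z}nidari\v{c} \cite{pz}, and randomized compiling \cite{we} suppresses coherent errors that do not depend on the random choices. Our perturbations may depend on them arbitrarily.

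\textbf{Techniques.} Liu \cite{liu} proved a restricted isometry property for independent random Pauli strings. Our generators are strongly dependent. We combine the online learner for quantum states of \cite{achkn} with the experts construction of \cite{bps}, symmetrization for dependent samples \cite{rst,brs}, and a decomposition into level sets in the spirit of \cite{hr}. The Markov chain on Pauli strings that we use is standard \cite{hl}.

\section{Problem Setup}
\subsection{Quantum Neural Networks and Notations}
Let $N\ge2$ and $d=2^N$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Frobenius or Euclidean norm. For Hermitian $B$, put $\|B\|_\circ^2=\Tr B^2-(\Tr B)^2/d$. Logarithms are natural unless marked otherwise. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\log K$ and $\log m$.

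\textbf{Hardware-efficient ansatz.} The circuit $U(\theta)$ has $L$ layers on a line of $N$ qubits. Layer $l$ applies $R_X,R_Y,R_Z$, in this order, to every qubit, where $R_P(t)=e^{-\ii tP/2}$. It then applies a CNOT from qubit $i$ to qubit $i+1$ for every $i<N$ with $i\equiv l\pmod 2$. Each of the $K=3NL$ rotations has its own angle, and we number them in order of application. On an input state $\rho(x)$, the output is
\[
f_\theta(x)=\Tr\big(O_\theta\,\rho(x)\big),\qquad O_\theta=U(\theta)^\dagger O\,U(\theta).
\]
Let $P_j$ be the Pauli operator of rotation $j$, and let $U_{<j}(\theta)$ be the part of the circuit before it. The \emph{generators} are $G_j(\theta)=U_{<j}(\theta)^\dagger P_jU_{<j}(\theta)$. Throughout,
\[
\beta=\frac{d}{d^2-1},\qquad \Lambda=\beta K=\Theta(K/2^N),\qquad b=\lceil\log_2K\rceil .
\]

\subsection{Stability and Generalization}
For a loss $\ell$, let $R_{\mathcal D}(\theta)$ be the mean of $\ell(f_\theta(x);y)$ under a distribution $\mathcal D$. Let $R_S(\theta)$ be its mean over a dataset $S=((x_i,y_i))_{i\le m}$. From an initial point $\theta_0$, SGD computes
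\[
\theta_{t+1}=\theta_t-\eta_t\nabla_\theta\,\ell(f_{\theta_t}(x_{i_t});y_{i_t}),\qquad 0\le t<T,
\]
with independent uniform indices $i_t$ and step sizes $\eta_t\ge0$. We write $\E_A$ for the expectation over the indices and put $\tau=\sum_t\eta_t$.

\begin{definition}[Uniform Stability]
Fix $\theta_0$. Let $\theta_T,\theta_T'$ be the outputs on datasets $S,S'$ that differ in one example. The uniform stability of SGD is
\[
\epsilon=\sup_{S,S',x,y}\big|\E_A[\ell(f_{\theta_T}(x);y)-\ell(f_{\theta'_T}(x);y)]\big|.
\]
\end{definition}
This is the notion used in \cite{yxx}. The supremum is taken after $\theta_0$ has been fixed.

\begin{lemma}[{\cite{bkz}; see \cite[Lemma 3.3(b)]{yxx}}]\label{lem:gen}
If $\ell\in[0,M]$, $m\ge2$ and $\delta'\le1/2$, then with probability at least $1-\delta'$ over $S\sim\mathcal D^m$,
\[
\E_A[R_{\mathcal D}(\theta_T)-R_S(\theta_T)]\le C\big(\epsilon\log m\log(1/\delta')+M\sqrt{\log(1/\delta')/m}\big).
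\]
\end{lemma}

\subsection{Main Assumptions}
\begin{assumption}[Loss]\label{ass:loss}
For every $y$, the derivative of $\ell(\cdot\,;y)$ on $[-\|O\|,\|O\|]$ is bounded by $\alpha_\ell$ in absolute value and is $\nu_\ell$-Lipschitz.
\end{assumption}
\begin{assumption}[Initialization]
The coordinates of $\theta_0$ are independent and uniform on $[0,2\pi)$.
\end{assumption}

\section{Main Results}
Fix $\xi\in(0,1/8]$ and $\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_0$, put
\[
\Gamma=C_0\,\xi^{-5}N\log^5(K/\delta).
\]
The choice $\xi=1/8$ suffices everywhere except in Theorem~\ref{thm:curve}. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Uniform Stability at a Random Initial Point}
\begin{theorem}[Restricted Isometry of the Generators]\label{thm:iso}
With probability at least $1-\delta$ over $\theta_0$, the following holds for every $\theta\in\mathbb R^K$, every interval $I\subseteq\{1,\dots,K\}$, and every Hermitian $B$ with $\|B\|_1\le1$:
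\begin{equation}\label{eq:iso}
\Big|\sum_{j\in I}\big(\Tr BG_j(\theta)\big)^2-\beta|I|\,\|B\|_\circ^2\Big|\le\xi\beta|I|+\Gamma+\Gamma^2\|\theta-\theta_0\|_2^2 .
\end{equation}
\end{theorem}
We call $\theta_0$ \emph{regular} if this conclusion holds. Regularity does not refer to the data, the encoding, the observable or the loss.

\begin{corollary}[Sensitivity to the Parameters]\label{cor:sens}
Let $\theta_0$ be regular.
\begin{enumerate}
\item[(a)] For every $u\in\mathbb R^K$, we have $\|U(\theta_0+u)-U(\theta_0)\|\le2\sqrt{\Lambda+\Gamma}\,\|u\|_2$.
\item[(b)] Put $K_r=5\Lambda+2b(\Gamma+\Gamma^2r^2)$. If $\|\theta-\theta_0\|_2\le r$, the derivatives at $\theta$ along any unit vector $v$ satisfy
\[
\|\partial_vO_\theta\|\le\|O\|\sqrt{K_r},\qquad\|\partial_v^2O_\theta\|\le\|O\|K_r,\qquad\|\partial_v^2U(\theta)\|\le K_r/2 .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part (a) replaces the estimate $\frac12\sqrt K\|u\|_2$ of \cite[Lemma B.3]{yxx}, and it has a meaning outside learning. Let $K\le2^N$, and let an adversary inspect the circuit and then over-rotate each gate by at most $\varepsilon$. The error on the worst input is $\widetilde O(\varepsilon\sqrt{NK})$, whereas the triangle inequality gives $O(\varepsilon K)$.
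\end{remark}

\begin{theorem}[Uniform Stability Bound]\label{thm:stab}
Let $\theta_0$ be regular and let Assumption~\ref{ass:loss} hold. Put
\[
K_*=10\Lambda+4b\Gamma\log(3m),\qquad\kappa_*=\big(\alpha_\ell\|O\|+\nu_\ell\|O\|^2\big)K_* .
\]
Then for every encoding, every $T$ and all step sizes,
\[
\epsilon\le\frac{2\alpha_\ell^2\|O\|^2K_*}{\kappa_*m}\big(e^{\kappa_*\tau}-1\big).
\]
For $\xi=1/8$ we have $K_*=O\big(K/2^N+N\log^6(K/\delta)\log(3m)\big)$.
\end{theorem}

Lemma~\ref{lem:gen} turns this into a generalization bound.
\begin{corollary}[Generalization Bound]
Suppose also that $\ell\in[0,M]$, $m\ge2$ and $\delta'\le1/2$. For every $\mathcal D$, even one that depends on $\theta_0$, with probability at least $1-\delta'$ over $S$,
\[
\E_A[R_{\mathcal D}(\theta_T)-R_S(\theta_T)]\le C\Big(\frac{\alpha_\ell\|O\|\,e^{\kappa_*\tau}}{m}\log m\log\frac1{\delta'}+M\sqrt{\frac{\log(1/\delta')}{m}}\Big).
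\]
\end{corollary}

\begin{remark}
We compare with \cite[Theorem 4.1]{yxx}, treating $\alpha_\ell,\nu_\ell,\|O\|$ as constants. For $\eta_t=O(1/K)$, that bound is informative only while $\tau=O(\log m/K)$.
\begin{itemize}
\item \emph{Circuits with $K\le2^N$.} Here $K_*=\widetilde O(N)$, so the step size need only shrink polylogarithmically with the depth. For data independent of $\theta_0$, the gradients are small anyway \cite{mcclean,napp}. The content of the theorem is that no choice of quantum data, however well matched to the circuit, makes more than $\widetilde O(N)$ gates' worth of sensitivity add up.
\item \emph{Over-parameterized circuits.} For $K\ge2^N\operatorname{poly}(N,\log m)$ we have $K_*=\Theta(K/2^N)$. The proof of Theorem~\ref{thm:stab} shows that every prediction moves by $O(K_*\tau)$. So the runs with $\tau=O(\log m/K)$ change the predictions by only $O(2^{-N}\log m)$. The new bound covers runs that are $2^N$ times longer.
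\end{itemize}
The depolarizing noise of \cite{yxx}, at level $p$ after each of $K_g$ gates, rescales the output and adds a constant. Theorem~\ref{thm:stab} then holds with $(1-p)^{K_g}\|O\|$ in place of $\|O\|$.
\end{remark}

\begin{remark}
The randomness of $\theta_0$ is essential. At $\theta=0$, the generators of all $L$ rotations $R_Z$ on the first qubit equal $Z_1$. With $O_\theta=Y_1$ and the first qubit in the state $|+\rangle$, we get $\|\nabla f_\theta\|_2^2\ge K/(3N)$. This also shows that \eqref{eq:iso} must depend on the distance from $\theta_0$.
\end{remark}

\subsection{Matching Lower Bounds}
From now on the loss is $\ell(f;y)=1-yf$ with $y\in[-1,1]$, and the step size $\eta$ is constant. We put $\bar\eta=\eta\Lambda$ and measure time by $s=\bar\eta T=\Lambda\tau$.

\begin{assumption}[Over-Parameterization]\label{ass:op}
The observable $O$ is a Pauli string other than the identity, $\bar\eta\le1/6$, and $\xi\Lambda\ge4b\Gamma(1+s)$.
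\end{assumption}
The last condition holds once $K\ge2^N\operatorname{poly}(N,s,1/\xi,\log(1/\delta))$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Suppose that every pure state is an admissible input.
\begin{enumerate}
\item[(a)] For every depth and every $\theta_0$, there is an observable with $\|O\|=1$ for which a single step has $\epsilon\ge(1-o(1))\,\eta\max\{N,\Lambda/2\}/m$ as $\eta\to0$.
\item[(b)] If $\theta_0$ is regular and Assumption~\ref{ass:op} holds, then $\epsilon\ge1-e^{-s/(8m)}$.
\item[(c)] If moreover $T=m\ge2$ and $s\ge50\log m$, then $\epsilon\ge1/(2e)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (a), $K_*$ is optimal up to the logarithms that multiply $N$, and no initial point does better. When $\Lambda\ge4b\Gamma\log(3m)$, Theorem~\ref{thm:stab} gives $\epsilon\le2(e^{11s}-1)/m$. Together with part (b), this yields $\epsilon=\Theta(K\tau/(2^Nm))$ for $s\le1$. It also gives $\epsilon\le2/\sqrt m$ for $s\le\frac1{22}\log m$, while part (c) gives a constant at $s=50\log m$. Thus $\tau=\Theta(2^N\log m/K)$ is the earliest time at which stability can break down.
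\end{remark}

\subsection{Learning Within the Stable Window}
An algorithm that does not move is perfectly stable, so we should check that something is learned in the range of Theorem~\ref{thm:stab}. Put $H=\E_{\mathcal D}[y\rho(x)]$, so that $R_{\mathcal D}(\theta)=1-\Tr(HO_\theta)$. The smallest risk of any observable of norm at most one is the Helstrom risk $1-\|H\|_1$.

\begin{theorem}[Learning Curve]\label{thm:curve}
Let Assumption~\ref{ass:op} hold, and let $\mathcal D$ be any distribution that does not depend on $\theta_0$. Then
\[
\E_{\theta_0,S,A}\Big|R_{\mathcal D}(\theta_T)-\Big(1-\Tr\big[H\tanh(sH/2)\big]\Big)\Big|\le Ce^{2s}\Big(\xi+\sqrt{\bar\eta}+\frac1{\sqrt m}+2^{-N/2}\Big)+2\delta .
\]
\end{theorem}

\begin{remark}
If $H$ has eigenvalues $h_k$, the curve exceeds the Helstrom risk by at most $\sum_k2|h_k|e^{-s|h_k|}\le\operatorname{rank}(H)/s$. For bounded rank, a large over-parameterized circuit with small steps therefore reaches any fixed excess risk at a bounded value of $s$. The required sample size is independent of $K$ and $N$, and at that time $\epsilon=O(1/m)$, however many passes were made over the data. For $m\le2^N$, both $\sqrt{K/m}$ and \cite[Theorem 4.1]{yxx} are vacuous on these runs.
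\end{remark}

\section{Conclusion}
At a random initial point, the stability of a hardware-efficient QNN is governed by $N+K/2^N$, up to logarithms. For over-parameterized circuits, this determines both the time scale of learning and the time at which stability can fail. Our results assume exact gradients. They are asymptotic, and the logarithmic factors are too large to give numerical predictions for a few qubits, so we report no experiments. It remains open how many of these factors are necessary, and what replaces $2^N$ for circuits with symmetries.

\appendix
\section{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
$N$, $d$, $L$, $K$ & qubits, dimension $2^N$, layers, trainable gates\\
$G_j(\theta)$, $O_\theta$ & generator $j$ and the observable, pulled back to the input\\
$\beta$, $\Lambda$, $b$ & $d/(d^2-1)$, $\beta K$, $\lceil\log_2K\rceil$\\
$\xi$, $\Gamma$, $\delta$ & relative error, additive error and failure probability in \eqref{eq:iso}\\
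$K_r$, $K_*$ & effective gate count within distance $r$ of $\theta_0$, and for SGD\\
$\tau$, $\bar\eta$, $s$ & sum of the step sizes, $\eta\Lambda$, $\tau\Lambda$\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Lemmas}
A unitary $V$ acts on operators on $(\mathbb C^d)^{\otimes2}$ by $F\mapsto(V^\dagger)^{\otimes2}FV^{\otimes2}$. The average of this action over a compact group is an orthogonal projection for the Frobenius inner product. Write $\Pi$ for the average over all unitaries, $\Pi_{i,i+1}$ for the average over the unitaries on qubits $i,i+1$, and $\Pi_Q$ for the average over the rotations about a Pauli string $Q$. We use two published results.
\begin{itemize}
\item \emph{Spectral gap} (\cite{bhh}, second moments, in Hamiltonian form). For an absolute $c>0$, we have $\sum_{i<N}(1-\Pi_{i,i+1})\succeq c(1-\Pi)$.
\item \emph{Detectability lemma} (\cite[Lemma 2]{aav}). Let $\Pi_1,\dots,\Pi_n$ be orthogonal projections, each commuting with all but $g$ others. Let $\Pi_0$ project onto the intersection of their ranges. If $\sum_{a\ge1}(1-\Pi_a)\succeq\gamma(1-\Pi_0)$, then $\|\Pi_1\cdots\Pi_n-\Pi_0\|^2\le(1+\gamma/g^2)^{-1}$.
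\end{itemize}

\begin{lemma}[Pauli Chain]\label{lem:chain}
There is an absolute $q<1$ with the following property. Let $W$ be a segment of the randomly initialized ansatz that contains $h$ complete layers, and let $P$ be a non-identity Pauli string. Then $\E(W^\dagger PW)^{\otimes2}=\sum_Qp(Q)\,Q\otimes Q$, where $p$ is a probability distribution on the non-identity strings and
\[
\max_Q\Big|p(Q)-\frac1{d^2-1}\Big|\le q^{\lfloor h/3\rfloor}.
\]
\end{lemma}
\begin{proof}
CNOT gates permute the operators $P\otimes P$. The projection $\Pi_Q$ fixes $P\otimes P$ if $P$ and $Q$ commute. Otherwise it sends $P\otimes P$ to the mean of $P\otimes P$ and $(\ii QP)^{\otimes2}$. So $p$ is the law of a Markov chain that reads the gates in reverse order. The operators $Q\otimes Q/d$ are orthonormal, and $\Pi(P\otimes P)$ corresponds to the uniform distribution. It therefore suffices to show that the averaged action of three consecutive layers has norm at most $q$ on the kernel of $\Pi$.

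Write the three layers, with rotation parts $V_a$ and CNOT parts $C_a$, as
\[
C_3V_3C_2V_2C_1V_1=C_3C_2\,\big[(C_2^\dagger V_3C_2)\,V_2\,(C_1V_1C_1^\dagger)\big]\,C_1 .
\]
The outer factors act isometrically and preserve the kernel of $\Pi$. The bracket averages to a product of $9N$ projections $\Pi_Q$, where each $Q$ acts on at most two adjacent qubits. Each of them commutes with all but a bounded number of the others. The strings $Q$ include all single-qubit Paulis and all $X_iX_{i+1}$.

On a bond $(i,i+1)$, these seven strings generate $\mathfrak{su}(4)$. The sum of the seven operators $1-\Pi_Q$ thus has the same kernel as $1-\Pi_{i,i+1}$. Both are fixed matrices tensored with an identity, so the sum dominates $c(1-\Pi_{i,i+1})$. Now sum over the bonds, and apply the spectral gap and the detectability lemma.
\end{proof}

The next lemma shows that depth $O(\log K)$ suffices for our purposes, even when it is far below $N$.

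\begin{lemma}[Mixing in Logarithmic Depth]\label{lem:mix}
There is an integer $h\le C\log K$ with the following property. Let rotation $j$ lie in a layer $l>h$, and let $W$ be the random segment that starts with layer $l-h$ and ends just before rotation $j$. Then for every Hermitian $B$ with $\|B\|_1\le1$,
\[
\big|\E(\Tr BW^\dagger P_jW)^2-\beta\|B\|_\circ^2\big|\le1/K .
\]
\end{lemma}
\begin{proof}
Choose an absolute integer $a\ge1$ with $q^a\le(240a)^{-2}$. Put $k=\lceil7\log(2K)\rceil$, $h=3ak$ and $d_0=(240a)^k\ge2K$. By Lemma~\ref{lem:chain}, the expectation equals $\sum_Qp(Q)x_Q^2$ with $x_Q=\Tr BQ$, and each $p(Q)$ is within $d_0^{-2}$ of $1/(d^2-1)$. We have $|x_Q|\le1$, and the sum of $x_Q^2$ over the non-identity strings is $d\|B\|_\circ^2\le d$. If $d\le d_0$, the error is at most $d/d_0^2\le1/K$.

Suppose that $d>d_0$. Then $\beta\le2/d\le1/K$, so it suffices to show that the expectation is at most $1/K$. Now $p(Q)\le3d_0^{-2}\le1/d_0$. The chain stays within distance $h$ of the qubit of rotation $j$. The number of strings of weight at most $k$ in that region is at most $(3e(2h+1)/k)^k\le(60a)^k$. Their total probability is at most $4^{-k}\le1/(2K)$.

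For heavier strings, condition on the state of the chain before its last $3N$ steps, which are the rotations of layer $l-h$. These steps preserve the support $J$ and act independently on its qubits. On each qubit of $J$, the final law of $(X,Y,Z)$ is $(\frac12,\frac14,\frac14)$ or $(\frac14,\frac38,\frac38)$. So the conditional law $p'$ satisfies $\|p'\|_2^2\le(3/8)^{|J|}$. If $B_J$ is the partial trace of $B$ onto $J$, then
\[
\sum_{\operatorname{supp}Q\subseteq J}x_Q^4\le\sum_{\operatorname{supp}Q\subseteq J}x_Q^2=2^{|J|}\|B_J\|_2^2\le2^{|J|}.
\]
By Cauchy--Schwarz, $\sum_Qp'(Q)x_Q^2\le(3/4)^{|J|/2}$. This is at most $1/(2K)$ when $|J|>k$.
\end{proof}

\begin{lemma}[Comparison of Exchangeable Sequences]\label{lem:comp}
Let $(F_j,F_j')$ be a sequence of at most $K$ random pairs of Hermitian $d\times d$ matrices of norm at most one. Suppose that $(F_j,F_j')$ and $(F_j',F_j)$ have the same conditional law given the earlier pairs. Let $\zeta,\delta'\in(0,1/2]$. With probability at least $1-\delta'$, every Hermitian $B$ with $\|B\|_1\le1$ satisfies
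\[
\sum_j(\Tr BF_j)^2\le(1+\zeta)\sum_j(\Tr BF_j')^2+C\zeta^{-3}N\log^2(K/\delta').
\]
\end{lemma}
\begin{proof}
Write $B=B_+-B_-$ for the decomposition into positive and negative parts. Put $\varrho=B_+\oplus B_-\oplus(1-\|B\|_1)$ and $\widehat F=F\oplus(-F)\oplus0$. Then $\varrho$ is a state in dimension $2d+1$, and $\Tr\varrho\widehat F=\Tr BF$.

\emph{Step 1: a small family of predictors.} Let $0<\gamma\le1$ and $n_0=\lfloor2\gamma^{-2}\log(2d+1)\rfloor$. An \emph{expert} is a set of at most $n_0$ rounds, with one of the four symbols $\pm\widehat F_j,\pm\widehat F_j'$ selected in each of them. There are at most $(4K+1)^{n_0}$ experts. In round $j$, an expert holds the state $\omega_j\propto e^{\Sigma}$, where $\Sigma$ is $\gamma$ times the sum of the matrices that it selected before round $j$. For a fixed expert, $\omega_j$ is a function of the earlier pairs.

We claim that, for every realization and every $B$, some expert predicts both $\Tr BF_j$ and $\Tr BF_j'$ to within $\gamma$ outside its selected rounds. Build it greedily: in round $j$, select a symbol $F$ with $\Tr(\varrho-\omega_j)F>\gamma$ if there is one. The potential $\log\Tr e^\Sigma-\Tr\varrho\Sigma$ is nonnegative and starts at $\log(2d+1)$. By the Golden--Thompson inequality and Hoeffding's lemma, a selection changes it by at most
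\[
\log\Tr(\omega_je^{\gamma F})-\gamma\Tr\varrho F\le\gamma\Tr(\omega_j-\varrho)F+\gamma^2/2<-\gamma^2/2 .
\]
So there are at most $n_0$ selections, which proves the claim.

\emph{Step 2: one level.} Let $n(t)$ count the rounds with $|\Tr BF_j|>t$, and define $n'(t)$ likewise. Put $t_k=(1+\zeta)^{-k}$, and let $k_0\le1+\zeta^{-1}\log K$ be the first index with $t_{k_0}\le K^{-1/2}$. Fix $1\le k\le k_0$ and take $\gamma=(t_k-t_{k+1})/2\ge\zeta t_k/3$.

For a fixed expert, let $a_j$ be the indicator of $|\Tr\omega_j\widehat F_j|>t_k-\gamma$, and define $a_j'$ likewise. These are exchangeable given the past. With $\lambda=\zeta/3$,
\[
\tfrac12\big(e^\lambda+e^{-(1+\zeta)\lambda}\big)=e^{-\zeta\lambda/2}\cosh\big((1+\zeta/2)\lambda\big)\le1 .
\]
Hence $\exp(\lambda a_j-\lambda(1+\zeta)a_j')$ has conditional mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta'/k_0$ every expert satisfies
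\[
\sum_ja_j\le(1+\zeta)\sum_ja_j'+\frac3\zeta\log\frac{k_0(4K+1)^{n_0}}{\delta'} .
\]
The expert of Step 1 has $n(t_k)\le\sum_ja_j+n_0$ and $\sum_ja_j'\le n'(t_{k+1})+n_0$. So with probability at least $1-\delta'$, for all $k\le k_0$ and all $B$,
\[
n(t_k)\le(1+\zeta)\,n'(t_{k+1})+C\zeta^{-3}t_k^{-2}N\log(K/\delta').
\]

\emph{Step 3: integration.} By monotonicity, for $K^{-1/2}\le t<1$,
\[
n(t)\le(1+\zeta)\,n'\big(t/(1+\zeta)^2\big)+C\zeta^{-3}t^{-2}N\log(K/\delta').
\]
Insert this into $\sum_j(\Tr BF_j)^2=\int_0^12t\,n(t)\,dt$, where the range $t<K^{-1/2}$ contributes at most one. This proves the lemma with the factor $(1+\zeta)^5$. Finally, replace $\zeta$ by $\zeta/10$.
\end{proof}

For an interval $I$, define
\[
\lambda_I(\theta)=\max_{\|v\|_2\le1}\Big\|\sum_{j\in I}v_jG_j(\theta)\Big\|=\max_{B=B^\dagger,\ \|B\|_1\le1}\Big(\sum_{j\in I}(\Tr BG_j(\theta))^2\Big)^{1/2}.
\]
The two expressions agree by duality, and $\lambda_J\le\lambda_I$ for $J\subseteq I$.

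\begin{lemma}[Change of Parameters]\label{lem:calc}
Fix $\theta,u,v\in\mathbb R^K$. Write $G_j=G_j(\theta)$ and $E_j=e^{-\ii u_jG_j/2}\cdots e^{-\ii u_1G_1/2}$, with $E_0$ the identity. Then
\begin{equation}\label{eq:frame}
U(\theta+u)=U(\theta)E_K,\qquad G_j(\theta+u)=E_{j-1}^\dagger G_jE_{j-1}.
\end{equation}
Moreover, for every interval $I$, with $J$ ranging over intervals,
\begin{equation}\label{eq:dyadic}
\Big\|\sum_{j,k\in I,\ k<j}v_ju_kG_jG_k\Big\|\le\|u\|_2\|v\|_2\sum_{a=0}^{b-1}\ \max_{J\subseteq I,\ |J|\le2^a}\lambda_J(\theta)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Induction on $j$ gives $U_{<j}(\theta+u)=U_{<j}(\theta)E_{j-1}$, and \eqref{eq:frame} follows. For \eqref{eq:dyadic}, split $\{1,\dots,2^b\}$ dyadically and intersect the blocks with $I$. Each pair $k<j$ lies in $J\times J'$ for exactly one pair of sibling blocks $J,J'$. The sum over $J\times J'$ factorizes, so its norm is at most $\lambda_J\lambda_{J'}\|u_J\|_2\|v_{J'}\|_2$. Apply Cauchy--Schwarz at each of the $b$ levels.
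\end{proof}

Differentiating \eqref{eq:frame} gives two formulas that we use below:
\begin{equation}\label{eq:grad}
\partial_jO_\theta=\tfrac\ii2[G_j,O_\theta],\qquad\partial_jf_\theta(x)=\Tr BG_j\quad\text{with }B=\tfrac\ii2[O_\theta,\rho(x)].
\end{equation}

\section{Proofs of Main Results}\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:iso}}
We first treat the initial point.

\begin{lemma}\label{lem:init}
Let $\zeta\in(0,1/2]$ and $\Gamma_0=C\zeta^{-3}N\log^4(K/\delta)$. With probability at least $1-\delta$, for every interval $I$ and every Hermitian $B$ with $\|B\|_1\le1$,
\[
\Big|\sum_{j\in I}(\Tr BG_j(\theta_0))^2-\beta|I|\,\|B\|_\circ^2\Big|\le\zeta\beta|I|+\Gamma_0 .
\]
\end{lemma}
\begin{proof}
Take $h$ from Lemma~\ref{lem:mix}. The first $h$ layers contribute at most $3Nh$ to the error, so we may assume that $I$ avoids them. Let rotation $j$ lie in layer $l>h$ and act on qubit $i$. Let $\mathcal C_j$ be the set of earlier rotations that lie in layers $l-h,\dots,l$ and within distance $h$ of $i$. Gates outside the backward light cone cancel. So $G_j$ depends only on the angles in $\mathcal C_j$ and those of the layers before $l-h$. Write $G_j=G_j(\theta_0)$, and obtain $G_j'$ from it by resampling the angles in $\mathcal C_j$, with fresh randomness for each $j$.

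Put two rotations in the same class if they have the same axis, their layers agree modulo $h+1$, and their qubits agree modulo $2h+1$. There are $D\le C\log^2K$ classes. Let $k<j$ belong to one class. Either $k$ precedes all of $\mathcal C_j$, or $k$ lies in the same layer as $j$ and $\mathcal C_k\cap\mathcal C_j=\emptyset$. In both cases $(G_k,G_k')$ does not depend on the angles in $\mathcal C_j$. So within a class, $(G_j,G_j')$ is exchangeable given any collection of earlier pairs.

Put $V=\sum_{j\in I}(\Tr BG_j)^2$ and $V'=\sum_{j\in I}(\Tr BG_j')^2$. Apply Lemma~\ref{lem:comp} with $\delta'=\delta/(4DK^2)$, in both directions, to the intersection of each class with each interval. Summing over the classes shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:ghost}
|V-V'|\le\zeta V'+C\zeta^{-3}N\log^4(K/\delta)\qquad\text{for all $I$ and $B$.}
\end{equation}
By Markov's inequality, outside a set of initial points of probability $\delta$, the event \eqref{eq:ghost} has conditional probability greater than $1/2$ given $\theta_0$.

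Fix such a $\theta_0$, and then fix any $I$ and $B$. The terms of $V'$ are now independent and lie in $[0,1]$. Let $\mu$ be the conditional mean of $V'$. Apply Lemma~\ref{lem:mix} to each term, with $B$ conjugated by the layers before $l-h$. This gives $|\mu-\beta|I|\|B\|_\circ^2|\le1$. By Chebyshev's inequality, $|V'-\mu|\le\sqrt{2\mu}\le\zeta\mu+1/\zeta$ with probability at least $1/2$. Some resampling therefore satisfies both this inequality and \eqref{eq:ghost}. Since $V$ does not depend on the resampling,
\[
|V-\mu|\le3\zeta\mu+C\zeta^{-3}N\log^4(K/\delta).
\]
Replacing $\zeta$ by $\zeta/3$ finishes the proof.
\end{proof}

The rest of the argument is deterministic. We cut the circuit into pieces on which the perturbation is small. On each piece, the earlier perturbations act by a common conjugation, which is harmless because Lemma~\ref{lem:init} holds for all $B$.

\begin{proof}[Proof of Theorem \ref{thm:iso}]
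Assume the conclusion of Lemma~\ref{lem:init} with $\zeta=\xi/11$. Put $u=\theta-\theta_0$ and $w_J=2\beta|J|+\Gamma_0$, so that $\lambda_J(\theta_0)^2\le w_J$ for every interval $J$. Let $J^-$ be $J$ without its last element, and let $u_{J^-}$ be $u$ with the coordinates outside $J^-$ set to zero. Call $J$ \emph{short} if
\[
4b\sqrt{w_J}\,\|u_{J^-}\|_2\le\zeta .
\]

Let $J$ be short and put $\theta^t=\theta_0+tu_{J^-}$. Consider the map $\mathcal A_t:B\mapsto(\Tr BG_j(\theta^t))_{j\in J}$. Its norm, from the trace norm to the Euclidean norm, is $\lambda_J(\theta^t)$. By \eqref{eq:frame},
\[
\frac{d}{dt}G_j(\theta^t)=\frac\ii2\sum_{k\in J,\ k<j}u_k\,[G_k(\theta^t),G_j(\theta^t)] .
\]
So \eqref{eq:dyadic} and its adjoint give $\|\frac{d}{dt}\mathcal A_t\|\le b\,\|\mathcal A_t\|^2\|u_{J^-}\|_2$. As long as $\|\mathcal A_t\|\le2\sqrt{w_J}$, this derivative is at most $\zeta\sqrt{w_J}$. Since $\zeta<1$, continuity shows that the condition persists up to $t=1$. Hence $\|\mathcal A_1-\mathcal A_0\|\le\zeta\sqrt{w_J}$, and
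\[
\big|\|\mathcal A_1B\|_2^2-\|\mathcal A_0B\|_2^2\big|\le3\zeta w_J\qquad\text{whenever }\|B\|_1\le1 .
\]
By \eqref{eq:frame} at $\theta_0$, we have $G_j(\theta)=E^\dagger G_j(\theta^1)E$ for all $j\in J$, where $E=E_{\min J-1}$. Apply the last display and Lemma~\ref{lem:init} to $EBE^\dagger$. It follows that the left side of \eqref{eq:iso}, for the interval $J$, is at most $\zeta\beta|J|+\Gamma_0+3\zeta w_J$.

Singletons are short, so we can partition $I$ from left to right into $n$ maximal short intervals. The left side of \eqref{eq:iso} is then at most $7\zeta\beta|I|+\frac52n\Gamma_0$. Adding one index to $J$ at most doubles $w_J$. By maximality, every piece except the last therefore satisfies $6b\sqrt{w_J}\|u_J\|_2>\zeta$. Summing and using Cauchy--Schwarz gives
\[
(n-1)\zeta\le6b\|u\|_2\sqrt{2\beta|I|+n\Gamma_0}.
\]
Multiply by $\Gamma_0/\zeta$ and use $xy\le x^2/(2\zeta)+\zeta y^2/2$ to obtain
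\[
n\Gamma_0\le\Gamma_0+18\zeta^{-3}b^2\Gamma_0^2\|u\|_2^2+\zeta\beta|I|+\tfrac14n\Gamma_0 .
\]
So the left side of \eqref{eq:iso} is at most $11\zeta\beta|I|+4\Gamma_0+60\zeta^{-3}b^2\Gamma_0^2\|u\|_2^2$. For large $C_0$ we have $\Gamma\ge8\zeta^{-3/2}b\Gamma_0$, and \eqref{eq:iso} follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sens}}
\begin{proof}
Put $\Gamma_r=\Gamma+\Gamma^2r^2$. Within distance $r$ of $\theta_0$, Theorem~\ref{thm:iso} gives $\lambda_J(\theta)^2\le2\beta|J|+\Gamma_r$. For a unit vector $v$, \eqref{eq:frame} gives
\[
U^\dagger\partial_vU=-\frac\ii2\sum_jv_jG_j,\qquad U^\dagger\partial_v^2U=-\frac14-\frac12\sum_{k<j}v_jv_kG_jG_k .
\]
Hence $\|\partial_vU\|\le\frac12\sqrt{2\Lambda+\Gamma_r}$. By \eqref{eq:dyadic} and $2^b<2K$, also $\|\partial_v^2U\|\le\frac14+\frac12(4\Lambda+b\Gamma_r)$. Therefore $2\|\partial_vU\|\le\sqrt{K_r}$ and $2\|\partial_v^2U\|+2\|\partial_vU\|^2\le K_r$. Part (b) follows by the product rule.

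For (a), suppose first that $\|u\|_2\le\Gamma^{-1/2}$. Then $\Gamma_r\le2\Gamma$ along the segment from $\theta_0$ to $\theta_0+u$, and we integrate the bound on $\|\partial_vU\|$. Otherwise the claimed bound exceeds $2$ and is trivial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}
\begin{proof}
Put $r^2=K_*/(4b\Gamma^2)$, so that $K_r\le K_*$. Consider the ball of radius $r$ around $\theta_0$. By Corollary~\ref{cor:sens}(b) and the chain rule, the gradient of each loss $\ell(f_\theta(x);y)$ is $\kappa_*$-Lipschitz on this ball and has norm at most $g=\alpha_\ell\|O\|\sqrt{K_*}$.

Suppose that $g\tau\le r$. By induction, the iterates stay in the ball for every dataset and every sequence of indices. Run SGD with the same indices on two datasets that differ at position $i^*$. Then
\[
\|\theta_{t+1}-\theta'_{t+1}\|_2\le(1+\eta_t\kappa_*)\|\theta_t-\theta_t'\|_2+2\eta_tg\,\mathbf 1\{i_t=i^*\}.
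\]
Unrolling this and taking expectations, we get
\[
\epsilon\le\frac{2g^2}m\sum_t\eta_t\prod_{j>t}(1+\eta_j\kappa_*)=\frac{2g^2}{\kappa_*m}\Big(\prod_t(1+\eta_t\kappa_*)-1\Big)\le\frac{2g^2}{\kappa_*m}\big(e^{\kappa_*\tau}-1\big).
\]

Suppose instead that $g\tau>r$. Then $\alpha_\ell\|O\|K_*\tau>K_*/(2\sqrt b\,\Gamma)\ge\log(3m)$. The function $(e^{\kappa\tau}-1)/\kappa$ increases with $\kappa$, and $\kappa_*\ge\alpha_\ell\|O\|K_*$. So the claimed bound is at least $2\alpha_\ell\|O\|(3m-1)/m$. It then holds trivially, because $|f_\theta|\le\|O\|$ implies $\epsilon\le2\alpha_\ell\|O\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{lemma}\label{lem:op}
Let $\theta_0$ be regular and let Assumption~\ref{ass:op} hold. Then SGD stays within distance $r=s/\sqrt\Lambda$ of $\theta_0$, and $K_r\le6\Lambda$. Within that distance, $\|\nabla f_\theta\|_2^2\le\Lambda$ for every input, and
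\begin{equation}\label{eq:op}
\Big|\sum_{j=1}^K(\Tr BG_j(\theta))^2-\Lambda\|B\|_\circ^2\Big|\le2\xi\Lambda\|B\|_1^2\qquad\text{for all Hermitian }B.
\end{equation}
For a pure input, $\|\nabla f_\theta\|_2^2\ge\frac\Lambda4(1-f_\theta^2)$. A step on a pure input with label $y=\pm1$ increases $yf_\theta$ on that input by at least $\frac{\bar\eta}8(1-f_\theta^2)$.
\end{lemma}
\begin{proof}
The assumption gives $2b\Gamma\le\xi\Lambda/2$ and $2b\Gamma^2r^2\le\xi^2\Lambda/(8b)$. These imply \eqref{eq:op} and $K_r\le6\Lambda$. For a pure input, the matrix $B$ in \eqref{eq:grad} has rank at most two, with eigenvalues $\pm\frac12\sqrt{1-f_\theta^2}$. By \eqref{eq:op}, $\|\nabla f_\theta\|_2^2$ lies between $\frac14\Lambda(1-f_\theta^2)$ and $\frac34\Lambda(1-f_\theta^2)$. By convexity, $\|\nabla f_\theta\|_2^2\le\Lambda$ for mixed inputs too. So the $T$ steps have total length at most $T\eta\sqrt\Lambda=r$. Finally, by Taylor's theorem, the increase in one step is at least $\eta(1-3\bar\eta)\|\nabla f_\theta\|_2^2$, and $\bar\eta\le1/6$.
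\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let all labels in $S$ be zero, so that SGD does not move. Let $S'$ contain one example $(\psi,1)$, which is also the test point. Then $\epsilon\ge(1-o(1))\eta\|\nabla f_{\theta_0}(\psi)\|_2^2/m$. We may choose $O_{\theta_0}$ to be any observable of norm one.

The generators of the first $R_X$ rotations are $X_1,\dots,X_N$. On the span of $|+\rangle^{\otimes N}$ and $|-\rangle^{\otimes N}$, the operator $N^{-1/2}\sum_iX_i$ acts as $\sqrt N$ times a logical $Z$. Take $O_{\theta_0}$ to be the logical $Y$, and $\psi$ an eigenvector of the logical $X$. Then \eqref{eq:grad} gives $\|\nabla f_{\theta_0}(\psi)\|_2^2\ge N$.

Alternatively, take a Haar-random orthonormal pair $\psi,\psi'$ and put $O_{\theta_0}=|\psi\rangle\langle\psi'|+|\psi'\rangle\langle\psi|$. The matrix $B$ in \eqref{eq:grad} has a unitarily invariant law, and $\|B\|_\circ^2=1/2$. So $\E(\Tr BG_j)^2=\beta/2$ for each $j$, and some pair has $\|\nabla f_{\theta_0}(\psi)\|_2^2\ge\Lambda/2$.

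(b) Let $\psi_\pm$ be unit eigenvectors of $O_{\theta_0}$ with eigenvalues $\pm1$, and put $\phi=(\psi_++\psi_-)/\sqrt2$. Then $f_{\theta_0}(\phi)=0$. Use the datasets of part (a) with $\phi$ in place of $\psi$. By Lemma~\ref{lem:op}, $f_\theta(\phi)$ stays nonnegative, and each visit to $(\phi,1)$ multiplies $1-f_\theta(\phi)$ by at most $1-\bar\eta/8$. Hence
\[
\epsilon\ge1-\Big(1-\frac{\bar\eta}{8m}\Big)^T\ge1-e^{-s/(8m)}.
\]

(c) Let $S$ consist of $m$ copies of $(\psi_+,-1)$, which is also the test point. The value $f_{\theta_0}(\psi_+)=1$ is a maximum, so SGD does not move on $S$. Obtain $S'$ by replacing one copy with $(\phi,1)$. The loss difference is $\Delta_T$, where $\Delta_t=1-f_{\theta_t'}(\psi_+)\ge0$. Consider the event that $(\phi,1)$ is sampled exactly once, and within the first $\lceil m/2\rceil$ steps. Its probability is at least $\frac12(1-1/m)^{m-1}\ge1/(2e)$.

On this event, the first nonzero step is $u=\eta\nabla f_{\theta_0}(\phi)$. Put $a(u)=\operatorname{Re}\langle\psi_-|U(\theta_0)^\dagger U(\theta_0+u)|\psi_+\rangle$. By \eqref{eq:frame} and \eqref{eq:grad},
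\[
a(0)=0,\qquad\partial_ja(0)=\tfrac12\operatorname{Im}\langle\psi_-|G_j|\psi_+\rangle=-\tfrac12\partial_jf_{\theta_0}(\phi).
\]
Since $\|\partial_v^2U\|\le3\Lambda$, Taylor's theorem gives
\[
|a(u)|\ge\tfrac\eta2(1-3\bar\eta)\|\nabla f_{\theta_0}(\phi)\|_2^2\ge\bar\eta/16 .
\]
So after this step, $\Delta_t\ge2a(u)^2\ge\bar\eta^2/128$. At least $\lfloor m/2\rfloor\ge m/3$ steps remain. By Lemma~\ref{lem:op}, each of them satisfies $\Delta_{t+1}\ge\Delta_t+\frac{\bar\eta}8\Delta_t(2-\Delta_t)$. Therefore
\[
\Delta_T\ge\min\Big\{1,\frac{\bar\eta^2}{128}\Big(1+\frac{\bar\eta}8\Big)^{m/3}\Big\}\ge\min\Big\{1,\frac{s^2e^{s/25}}{128\,m^2}\Big\}=1,
\]
where we used $\bar\eta\le1/6$ and $s=\bar\eta m\ge50\log m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}
\begin{proof}
Initial points that are not regular contribute at most $2\delta$. We restrict all expectations below to the regular ones. Write $W_t=O_{\theta_t}$, $\sigma_t=y_{i_t}\rho(x_{i_t})$ and $\Phi_\sigma(W)=\frac12(\sigma-W\sigma W)$.

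\emph{Step 1: one step of SGD.} Polarizing \eqref{eq:op} shows that, for traceless Hermitian $B$ with $\|B\|_1\le1$,
\[
\Big\|\sum_j(\Tr BG_j)\,G_j-\Lambda B\Big\|\le4\xi\Lambda .
\]
By \eqref{eq:grad}, step $t$ has coordinates $\eta\Tr BG_j$ with $B=\frac\ii2[W_t,\sigma_t]$. Its length is at most $\eta\sqrt\Lambda$. Since $W_t^2$ is the identity, $\frac\ii2[B,W_t]=\Phi_{\sigma_t}(W_t)$. Taylor's theorem with $K_r\le6\Lambda$ now gives
\[
\|W_{t+1}-W_t-\bar\eta\,\Phi_{\sigma_t}(W_t)\|\le4\xi\bar\eta+3\bar\eta^2 .
\]
The matrices $\overline W_t=\tanh(t\bar\eta H/2)$ satisfy $\|\overline W_{t+1}-\overline W_t-\bar\eta\,\Phi_H(\overline W_t)\|\le\bar\eta^2$ and $\overline W_0=0$.

\emph{Step 2: a seminorm in which $W_0$ is small.} For Hermitian $F$, put
\[
\widetilde F=|H|^{1/2}F|H|^{1/2},\qquad\|F\|_H=\max\{\|\widetilde F\|_2,|\Tr HF|\}.
\]
Since $\|H\|_1\le1$, we have $\|F\|_H\le\|\widetilde F\|_1\le\|F\|$. Let $\|W\|,\|W'\|\le1$ and $F=W-W'$. Multiplying $\Phi_H(W)-\Phi_H(W')$ on both sides by $|H|^{1/2}$ gives
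\[
-\tfrac12\big(\widetilde F\operatorname{sgn}(H)\widetilde W+\widetilde W'\operatorname{sgn}(H)\widetilde F\big),
\]
whose trace norm is at most $\|\widetilde F\|_2$. Hence $\|\Phi_H(W)-\Phi_H(W')\|_H\le\|W-W'\|_H$.

Apply Lemma~\ref{lem:chain} to the whole circuit with $P=O$. Assumption~\ref{ass:op} forces $L\ge C_02^N$, so $p(Q)\le3/d^2$ for large $C_0$. For the sum over all Pauli strings, $\sum_QQFQ$ equals $d\Tr F$ times the identity. Therefore
\[
\E\|W_0\|_H^2\le\frac3{d^2}\sum_Q\Big(\Tr(|H|Q|H|Q)+(\Tr HQ)^2\Big)\le\frac6d .
\]

\emph{Step 3: accumulation of errors.} Let $H_S=\frac1m\sum_iy_i\rho(x_i)$, and split $\sigma_t=H+(H_S-H)+(\sigma_t-H_S)$. The second part satisfies
\[
\E\|\Phi_{H_S-H}(W_t)\|\le\E\|H_S-H\|_2\le m^{-1/2}.
\]
Given $\theta_0$ and $S$, the matrices $\Phi_{\sigma_t-H_S}(W_t)$ are martingale differences of Frobenius norm at most $2$. So each of their partial sums has expected norm at most $2\sqrt T$. Put $e_n=\E\|W_n-\overline W_n\|_H$. For $n\le T$, Steps 1 and 2 give
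\[
e_n\le\sqrt{6/d}+s\big(4\xi+4\bar\eta+m^{-1/2}\big)+2\sqrt{s\bar\eta}+\bar\eta\sum_{t<n}e_t .
\]
By the discrete Gr\"onwall inequality, $e_T\le Ce^{2s}(\xi+\sqrt{\bar\eta}+m^{-1/2}+d^{-1/2})$. The quantity in the theorem is $|\Tr H(W_T-\overline W_T)|\le\|W_T-\overline W_T\|_H$, which completes the proof.
\end{proof}

\end{document}
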